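\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\hT}{\hat\Theta}
\newcommand{\norm}[1]{\|#1\|}

\title{Notch Filtering for General Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hazan, Lee, Singh, Zhang and Zhang on
predicting a latent-state linear dynamical system under adversarial noise,
without a spectral gap. One explicit polynomial, a product of notch filters,
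replaces their Hankel spectral theory, phase discretization and perturbation
analysis. The proof applies to their algorithm and gives a stronger bound,
which does not grow with the time horizon.
\end{abstract}

\section{Introduction}

A linear dynamical system (LDS) is the basic model of a time series with
memory. It turns inputs $x_t\in\R^n$ into outputs $y_t\in\R^m$ through a hidden
state $h_t\in\R^d$:
\begin{equation}\label{eq:lds}
h_t=Ah_{t-1}+Bx_t+\eta_t,\qquad y_t=Ch_t+Dx_t+\xi_t .
\end{equation}
The learner sees neither the matrices, the state, nor the noise
$(\eta_t,\xi_t)$, and must predict each output before it appears. When $A$ has
eigenvalues on or near the unit circle, inputs from the distant past still
matter.

Hazan, Lee, Singh, Zhang and Zhang \cite{HLSZZ} gave a polynomial-time algorithm
for this problem. Their main theorem (in its formal version,
\cite[Appendix C.2]{HLSZZ}) states that for some choice of the algorithm's
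parameters,
\begin{equation}\label{eq:old}
\sum_{t=1}^T\norm{\hat y_t-y_t}^2\le
\tilde O\big(R_1^3R_x^2R_\Theta^4R_\Psi^2R_y^2\,d^{5/2}n\log^7T\,\sqrt T\big)
+O\big(R_\infty^2\tau^3R_\Theta^2R_\Psi^2L\big).
\end{equation}
Here $L$ is the noise energy, and the other quantities, defined in
Section~\ref{sec:setting}, measure the size of the system. This paper reproves
\eqref{eq:old} by elementary means.

\subsection{Our contributions}

We show that the same algorithm, under the same assumptions, can be tuned so that
\begin{equation}\label{eq:new}
\sum_{t=1}^T\norm{\hat y_t-y_t}^2\le
O\Big(R_x^2R_\Theta^4R_\Psi^2R_y^2\,d^{5/2}n\sqrt{\min\{T,d^5\}}\Big)
+O\big(\tau^2R_\Theta^2R_\Psi^2L\big).
\end{equation}
Since $R_1,R_\infty,\tau\ge1$, this implies \eqref{eq:old} term by term. We
note the following differences from \cite{HLSZZ}.
\begin{itemize}
\item The proof takes under two pages (Appendices
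\ref{app:approx}--\ref{app:main}). It quotes only Parseval's identity and the
strong convexity of the squared $\ell_q$ norm.
\item The first term is bounded in $T$, and the quantities $R_1,R_\infty$,
which can be exponential in $d$, no longer appear.
\item We tune the algorithm differently. Its autoregressive window has length
$O(d^2\log d)$, where \cite{HLSZZ} use $\tau$, taken to be $\Theta(d)$ in their
final bound. In exchange, no wave-filters are needed. They may also be left on
(Appendix~\ref{app:variants}).
\end{itemize}

\subsection{Techniques}

Every monic multiple of the characteristic polynomial of $A$ gives an
autoregressive predictor that is exact on noiseless data. The characteristic
polynomial itself can amplify noise by $2^d$, and \cite{HLSZZ} give up
exactness for this reason. We keep exactness and choose a better multiple. A
\emph{notch filter} is a polynomial that equals $1$ at the origin, has a
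prescribed zero, and barely exceeds $1$ in modulus on the unit disc. We multiply
one narrow notch for each eigenvalue and one wider notch for each phase. The
narrow notches make the predictor's memory finite, and the wide ones limit its
noise gain to order $\tau$.

For the learning step, we observe that \eqref{eq:old} tolerates a constant
factor on the loss of the comparator. A telescoping argument shows that
follow-the-regularized-leader (FTRL) loses at most a factor of $2$, with no need
for gradient bounds.

\subsection{Related work}

The proof in \cite{HLSZZ} builds on spectral filtering \cite{HSZ}, and we know
of no other proof of \eqref{eq:old}. We take from \cite{HLSZZ} the idea that
one zero at a phase controls all the eigenvalues with that phase.

Polynomials of small norm with prescribed zeros go back to Hal\'asz
\cite{Halasz}; see \cite{Totik}. The construction closest to ours is that of
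Juditsky and Nemirovski \cite[Lemma 6.1]{JN}. To annihilate a sum of $d$
harmonic oscillations, they multiply $d$ factors of degree $O(d\log d)$, each
bounded by $e^{1/d}$ on the disc; see also \cite{OHJN,Ostrovskii}. Our notch and
the first estimate of Lemma~\ref{lem:notch} are essentially theirs. What we add
is the use of two widths, the resulting bound on the filtered resolvent of $A$,
and the application to \eqref{eq:old}.

In learning theory, well-behaved multiples of the characteristic polynomial
appear in Hardt, Ma and Recht \cite[Section 6]{HMR} for strictly stable systems,
and in Ghai et al.\ \cite[Appendix G]{Ghai} for marginally stable ones. Marsden
and Hazan \cite{MH} use polynomials to exhibit a good comparator for plain
autoregression, and obtain polylogarithmic loss on noiseless systems. They allow
exponentially large coefficients, which in our setting would multiply $L$. Pai
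and Zheng \cite{PZ} use polynomial filters under adversarial noise to compete
with Luenberger predictors; their model-free guarantees assume a real spectrum.

Bounds for the square loss with a constant factor on the comparator are
classical \cite{CLW,SST}. Theorem~\ref{thm:ftrl} is a bound of this kind, which
we prove in the form we need.

\section{Preliminaries}

\subsection{Setting}\label{sec:setting}

In round $t=1,\dots,T$ the learner receives $x_t$, predicts $\hat y_t$, and
then observes $y_t$. The data follow \eqref{eq:lds} with real matrices and
arbitrary noise satisfying
$\sum_{t\le T}(\norm{\eta_t}^2+\norm{\xi_t}^2)\le L$. The assumptions are those
of \cite{HLSZZ}:
\begin{enumerate}
\item $\norm{x_t}\le R_x$ and $\norm{y_t}\le R_y$ for $t\le T$.
\item The eigenvalues $\alpha_1,\dots,\alpha_d$ of $A$ have modulus at most $1$.
\item $A=\Psi\,\mathrm{diag}(\alpha_1,\dots,\alpha_d)\Psi^{-1}$ with
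$\norm{\Psi}_F\norm{\Psi^{-1}}_F\le R_\Psi$.
\item $\norm B_2,\norm C_2,\norm D_2\le R_\Theta$.
\item Some monic polynomial $p$ of degree $\tau\ge1$ vanishes on the set of phases
$S=\{\alpha_\ell/|\alpha_\ell|:\alpha_\ell\ne0\}$. Its coefficients have
$\ell_1$ norm at most $R_1$ and $\ell_\infty$ norm at most $R_\infty$.
\end{enumerate}
From the last assumption we use only that $|S|\le\tau$.

As in the proofs of \cite{HLSZZ}, we take $h_0=0$, a nonzero initial state being
counted in $\eta_1$ (but see Appendix~\ref{app:variants}). Signals vanish at
times $t\le0$. The bounds $R_x,R_y,R_\Theta,R_\Psi$ are taken to be at least
$1$. This is implicit in \eqref{eq:old}, which fails as $R_\Theta\to0$ or
$R_x=R_y\to0$.

\subsection{Notation and standard facts}

Unmarked vector norms are Euclidean, and $O(\cdot)$ hides only absolute
constants. For a list of matrices $P=(P_j)$, put
$\norm P_F^2=\sum_j\norm{P_j}_F^2$. For an array of matrices $M=(M_{\nu,i})$,
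let $\norm M_{2,q}$ be the $\ell_q$ norm of the vector
$(\norm{M_{\nu,\cdot}}_F)_\nu$.

Parseval's identity says that for a polynomial $V(z)=\sum_jV_jz^j$ with scalar,
vector or matrix coefficients, $\sum_j\norm{V_j}_F^2$ is the mean of
$\norm{V(z)}_F^2$ over $|z|=1$. We also use that for $1<q\le2$, the function
$\varphi(b)=\norm b_q^2$ is differentiable and satisfies \cite{BCL,KST}
\begin{equation}\label{eq:lq}
\varphi(b+v)\ge\varphi(b)+\langle\nabla\varphi(b),v\rangle+(q-1)\norm v_q^2 .
\end{equation}

\section{Algorithm}

We recall the algorithm of \cite{HLSZZ}. Its parameters are a number of filters
$k$, a number of phases $W$, a window length $H$, a radius $R_{\hT}$ and a
regularization weight $\lambda$. (There the window is also denoted by $\tau$,
and $\lambda$ by $1/\eta$.) Let $(\sigma_i,\phi_i)_{i\le k}$ be the leading
eigenpairs of the $T\times T$ matrix $Z(u,v)=2/((u+v)^3-(u+v))$.

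\begin{definition}
A \emph{pseudo-LDS} $\hT=(M,N,\beta,P)$ consists of real scalars $\beta_j$ and
real $m\times n$ matrices $M_{\nu,i},N_{\nu,i},P_j$. At time $t$ it predicts
\begin{align*}
Y_t(\hT)={}&\sum_{j=1}^{H}\beta_jy_{t-j}+\sum_{j=0}^{H-1}P_jx_{t-j}\\
&+\sum_{\nu=0}^{W-1}\sum_{i=1}^k\sum_{u=1}^T
\Big(M_{\nu,i}\cos\frac{2\pi u\nu}W+N_{\nu,i}\sin\frac{2\pi u\nu}W\Big)
\sigma_i^{1/4}\phi_i(u)\,x_{t-u},
\end{align*}
and its loss is $\ell_t(\hT)=\norm{Y_t(\hT)-y_t}^2$.
\end{definition}

With $q=\frac{\ln W}{\ln W-1}$ and $q'=\frac{\ln H}{\ln H-1}$, the regularizer
and the norm are
\[
R(\hT)=\norm M_{2,q}^2+\norm N_{2,q}^2+\norm\beta_{q'}^2+\norm P_F^2,\qquad
\norm{\hT}=\norm M_{2,1}+\norm N_{2,1}+\norm\beta_1+\norm P_F .
\]
The decision set is $\K=\{\hT:\norm{\hT}\le R_{\hT}\}$.

\begin{algorithm}[ht]
\caption{FTRL over pseudo-LDSs \cite{HLSZZ}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\hT_1=0$.
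\FOR{$t=1,\dots,T$}
\STATE Predict $\hat y_t=Y_t(\hT_t)$ and observe $y_t$.
\STATE Set $\hT_{t+1}=\argmin_{\hT\in\K}\Phi_t(\hT)$, where
$\Phi_t=\lambda R+\ell_1+\dots+\ell_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We take $k=0$, so that $M$, $N$ and $W$ drop out, and
\begin{equation}\label{eq:params}
\begin{aligned}
H&=8d\lceil d\ln 2d\rceil, &
R_{\hT}&=50\big(\sqrt H+dR_\Theta^2R_\Psi+\sqrt nR_\Theta\big),\\
X&=R_y+\sqrt HR_x, & \lambda&=15X^2\ln H .
\end{aligned}
\end{equation}
These choices do not depend on $T$, $L$ or $p$. Each round solves a convex
program in $H(1+mn)$ variables.

\section{Analysis}

\begin{theorem}[Main]\label{thm:main}
For every LDS and noise sequence as in Section~\ref{sec:setting},
Algorithm~\ref{alg} with $k=0$ and the parameters \eqref{eq:params} satisfies
\eqref{eq:new}, and hence \eqref{eq:old}.
\end{theorem}

We exhibit a good pseudo-LDS, show that FTRL does nearly as well as any
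pseudo-LDS, and combine the two statements. The three steps are proved in
Appendices~\ref{app:approx}, \ref{app:regret} and~\ref{app:main}.

\subsection{Approximation theorem for noisy LDSs}

\begin{theorem}[Approximation]\label{thm:approx}
There is $\hT^*\in\K$, with $M=N=0$ and depending only on $(A,B,C,D)$ and
$\tau$, such that
\[
\sum_{t=1}^T\ell_t(\hT^*)\le5000\,\tau^2R_\Theta^2R_\Psi^2L .
\]
\end{theorem}

Write $z$ for a delay of one step. The state responds to inputs and noise
through the resolvent $(I-zA)^{-1}$, which may have poles on the unit circle. We
find a scalar polynomial $F$ with $F(0)=1$ such that $F(z)(I-zA)^{-1}$ is also a
polynomial, and both are small on the circle. Applying $F$ to the outputs then
expresses $y_t$ through the last $H$ inputs and outputs, plus filtered noise.
Parseval's identity bounds both the coefficients and the noise.

\paragraph{Why we do not use $p$.}
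The comparator of \cite{HLSZZ} takes its autoregressive coefficients from $p$.
The perturbation lemma in \cite[Appendix C.1]{HLSZZ} estimates its response to a
single impulse of noise, but the responses to many impulses can add coherently.
For example, let $A=C=1$, $x_t=\xi_t=0$ and $\eta_t=1/T$, so that $y_t=t/T$ and
$L=1/T$. The polynomial $p(x)=(x^j-1)^2/(x-1)$ has degree $\tau=2j-1$ and
coefficients $\pm1$. Its residual is $p'(1)/T=j^2/T$ in every round $t\ge\tau$,
so for $T\ge2\tau$ its loss is of order $\tau^4L$. Thus that comparator does not
in general attain the factor $\tau^3$ in \eqref{eq:old}.
Theorem~\ref{thm:approx} closes this gap.

\subsection{Regret bound up to a factor of two}

\begin{theorem}[FTRL]\label{thm:ftrl}
For every $\hT\in\K$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\norm{\hat y_t-y_t}^2\le2\sum_{t=1}^T\ell_t(\hT)+2\lambda\norm{\hT}^2 .
\]
\end{theorem}

After a bad prediction, the next iterate either makes a similar error or lies
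far from the current one. In both cases the minimum of $\Phi_t$ rises, by at
least half the loss just suffered.

\subsection{From pseudo-LDSs to true LDSs}

Theorem~\ref{thm:main} follows by applying Theorem~\ref{thm:ftrl} to $\hT^*$
when $T\ge d^5$, and to the zero predictor otherwise. Since \eqref{eq:new}
bounds the total loss, it also bounds the regret against any sequence of
predictions.

\section{Conclusion}

When polynomial dependence on the hidden dimension is allowed, autoregression
over $O(d^2\log d)$ lags already gives the guarantee of \cite{HLSZZ}, with a
learning cost independent of the horizon. Our argument does not recover the
bounds of \cite{HSZ,MH} for restricted spectra, which are free of the hidden
dimension. We have not tried to optimize the power of $d$.

\appendix

\section{Proof of the approximation theorem}\label{app:approx}

\subsection{A single notch}

For an integer $s\ge1$, define
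\[
f_s(w)=(1-w)\sum_{j=0}^{J-1}(\rho w)^j,\qquad\text{where }\rho=1-\frac1s,\quad
J=\lceil s\ln2s\rceil .
\]
This is a real polynomial of degree $J$, divisible by $1-w$, with $f_s(0)=1$.

\begin{lemma}\label{lem:notch}
For complex $|w|\le1$ and real $0\le r\le1$,
\[
|f_s(w)|\le5^{1/s}\qquad\text{and}\qquad|f_s(w)|\le2s\,|1-rw| .
\]
\end{lemma}

\begin{proof}
We have $(1+r)(1-w)=(1-rw)+(r-w)$ and
$|1-rw|^2-|r-w|^2=(1-r^2)(1-|w|^2)\ge0$. Hence
\begin{equation}\label{eq:disc}
|1-w|\le\frac2{1+r}\,|1-rw| .
\end{equation}
Since $|f_s(w)|\le s|1-w|$, this gives the second estimate. For the first, sum
the geometric series, apply \eqref{eq:disc} with $r=\rho$, and use
$\rho^J\le e^{-J/s}\le\frac1{2s}$:
\[
|f_s(w)|=\frac{|1-w|}{|1-\rho w|}\,\big|1-(\rho w)^J\big|
\le\Big(1+\frac1{2s-1}\Big)\Big(1+\frac1{2s}\Big)\le e^{3/(2s)}\le5^{1/s}.
\qedhere
\]
\end{proof}

\subsection{A product of notches}

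\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $s=\min\{\tau,d\}$, so that $|S|\le s$, and put
\[
F(z)=\prod_{\ell=1}^df_d(\alpha_\ell z)\prod_{\omega\in S}f_s(\omega z).
\]
Then $F(0)=1$ and $\deg F\le2d\lceil d\ln2d\rceil<H$. The coefficients of $F$ are
real, because conjugation permutes the eigenvalues and the phases. By the first
estimate of Lemma~\ref{lem:notch}, the product of any subset of the factors has
modulus at most $25$ on $|z|\le1$.

\emph{The filtered resolvent.} Each $G_\ell(z)=F(z)/(1-\alpha_\ell z)$ is a
polynomial, because $F$ has the factor $f_d(\alpha_\ell z)$. Moreover
$|G_\ell|\le50s$ on the closed disc. This is clear if $\alpha_\ell=0$. Otherwise
write $\alpha_\ell=r\omega$ with $\omega\in S$ and $0<r\le1$. The second estimate
of Lemma~\ref{lem:notch} gives
\[
|F(z)|\le25\,|f_s(\omega z)|\le50s\,|1-\alpha_\ell z|,
\]
which proves the claim for $|z|<1$, and by continuity for $|z|=1$. Therefore
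\[
Q(z):=F(z)(I-zA)^{-1}=\Psi\,\mathrm{diag}\big(G_1(z),\dots,G_d(z)\big)\Psi^{-1}
\]
is a real matrix polynomial of degree less than $H$, and
\begin{equation}\label{eq:sup}
|F(z)|\le25,\qquad\norm{Q(z)}_F\le50sR_\Psi\qquad\text{for }|z|=1 .
\end{equation}

\emph{The comparator.} Define $\hT^*=(0,0,\beta,P)$ by
\[
F(z)=1-\sum_{j=1}^H\beta_jz^j,\qquad
P(z)=\sum_{j=0}^{H-1}P_jz^j=CQ(z)B+F(z)D .
\]
Parseval's identity, \eqref{eq:sup} and $\norm D_F\le\sqrt nR_\Theta$ give
\[
\norm\beta_1\le\sqrt H\norm\beta_2\le25\sqrt H,\qquad
\norm P_F\le50sR_\Theta^2R_\Psi+25\sqrt nR_\Theta .
\]
As $s\le d$, we have $\hT^*\in\K$.

\emph{Its loss.} Continue the system after time $T$ with zero input and zero
noise. Form the formal series $x(z)=\sum_{t\ge1}x_tz^t$, and likewise
$h,y,\eta,\xi$. Then \eqref{eq:lds} reads $(I-zA)h=Bx+\eta$ and $y=Ch+Dx+\xi$.
Multiplying the first equation by $Q$ gives $Fh=Q(Bx+\eta)$, and so
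\begin{equation}\label{eq:residual}
Fy-Px=CQ\eta+F\xi .
\end{equation}
The coefficient of $z^t$ on the left is $y_t-Y_t(\hT^*)$. The right side is a
polynomial. By \eqref{eq:sup}, its squared norm on the unit circle is at most
\[
\big(50sR_\Theta R_\Psi\norm{\eta(z)}+25\norm{\xi(z)}\big)^2
\le5000\,s^2R_\Theta^2R_\Psi^2\big(\norm{\eta(z)}^2+\norm{\xi(z)}^2\big).
\]
Averaging over the circle and applying Parseval's identity on both sides gives
$\sum_{t\le T}\ell_t(\hT^*)\le5000\,s^2R_\Theta^2R_\Psi^2L$, and $s\le\tau$.
\end{proof}

\section{Proof of the regret bound}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
We need two inequalities, for all pseudo-LDSs $\hT$ and $\Delta$:
\begin{equation}\label{eq:two}
\norm{Y_t(\Delta)}\le X\norm\Delta,\qquad
\lambda\big(R(\hT+\Delta)-R(\hT)-\langle\nabla R(\hT),\Delta\rangle\big)
\ge X^2\norm\Delta^2 .
\end{equation}
Write $\Delta=(\beta,P)$. The first holds because
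$\norm{Y_t(\Delta)}\le R_y\norm\beta_1+\sqrt HR_x\norm P_F$. For the second,
$H\ge8$ gives $1<q'\le2$, and H\"older's inequality gives
$\norm\beta_1\le H^{1/\ln H}\norm\beta_{q'}=e\norm\beta_{q'}$. By \eqref{eq:lq}
and $q'-1\ge1/\ln H$, the expression in parentheses is at least
\[
\frac{\norm\beta_1^2}{e^2\ln H}+\norm P_F^2
\ge\frac{\norm\Delta^2}{2e^2\ln H}\ge\frac{X^2}\lambda\norm\Delta^2 .
\]

For each $t\ge1$, the point $\hT_t$ minimizes $\Phi_{t-1}$ over $\K$, where
$\Phi_0=\lambda R$. The losses are convex, so first-order optimality and the
second inequality of \eqref{eq:two} give
\begin{equation}\label{eq:step}
\Phi_t(\hT_{t+1})-\Phi_{t-1}(\hT_t)
\ge\ell_t(\hT_{t+1})+X^2\norm{\hT_{t+1}-\hT_t}^2 .
\end{equation}
By the first inequality and the linearity of $Y_t$, the right side is at least
\[
\norm{Y_t(\hT_{t+1})-y_t}^2+\norm{Y_t(\hT_{t+1})-\hat y_t}^2
\ge\frac12\norm{\hat y_t-y_t}^2 .
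\]
Sum over $t$. Since $\Phi_0(\hT_1)=0$, we get
$\sum_t\norm{\hat y_t-y_t}^2\le2\Phi_T(\hT_{T+1})\le2\Phi_T(\hT)$ for every
$\hT\in\K$. Finally, $R(\hT)\le\norm{\hT}^2$.
\end{proof}

\section{Proof of the main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<d^5$, Theorem~\ref{thm:ftrl} with $\hT=0$ bounds the loss by
$2R_y^2T\le2R_y^2d^{5/2}\sqrt T$. If $T\ge d^5$, Theorems~\ref{thm:ftrl}
and~\ref{thm:approx} bound it by
\[
2\lambda R_{\hT}^2+10^4\,\tau^2R_\Theta^2R_\Psi^2L .
\]
By \eqref{eq:params}, $\lambda=O(R_x^2R_y^2H\ln H)$ and
$R_{\hT}^2=O(nHR_\Theta^4R_\Psi^2)$, while
$H^2\ln H=O(d^4\ln^32d)=O(d^5)$. This gives \eqref{eq:new} in both cases.
\end{proof}

\section{Variants}\label{app:variants}

The proof is now complete. This appendix shows that it does not depend on the
conventions we chose.

\paragraph{Leaving the wave-filters on.}
Take any $1\le k\le T$ and $W\ge8$, for instance the values in \cite{HLSZZ}. Keep
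$H$ and $R_{\hT}$, and set $X=R_y+(\sqrt H+4T^{1/4})R_x$ and
$\lambda=30X^2\ln(HW)$. Theorem~\ref{thm:approx} is unaffected, and for
Theorem~\ref{thm:ftrl} we need only recheck \eqref{eq:two}.

The matrix $Z$ is positive semidefinite, since
$Z(u,v)=\int_0^1(1-r)^2r^{u+v-2}\,dr$. Let
$a_u=(\sigma_i^{1/4}\phi_i(u))_{i\le k}$. By Cauchy--Schwarz,
\[
\norm{a_u}^4\le\Big(\sum_i\sigma_i\phi_i(u)^2\Big)\Big(\sum_i\phi_i(u)^2\Big)
\le Z(u,u)\le u^{-3}.
\]
The features multiplying $M_{\nu,\cdot}$ form the matrix
$\sum_u\cos(2\pi u\nu/W)\,a_ux_{t-u}^\top$. Its Frobenius norm is at most
$R_x\sum_{u\le T}u^{-3/4}\le4T^{1/4}R_x$, and the same holds for $N$. This gives
the first inequality. For the second, \eqref{eq:lq} holds in every $L_q$ space
\cite{BCL}. It therefore holds for $\norm\cdot_{2,q}$, since Euclidean space
embeds isometrically in $L_q$ by Gaussian variables. The earlier calculation
then applies with four summands in place of two.

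For $T\ge d^5$ we have $H=O(\sqrt T)$, so $X^2=O(R_x^2R_y^2\sqrt T)$. The
argument of Appendix~\ref{app:main} now bounds the loss, for every $T$, by
\[
O\big(R_x^2R_\Theta^4R_\Psi^2R_y^2\,d^{5/2}n\ln W\,\sqrt T\big)
+O\big(\tau^2R_\Theta^2R_\Psi^2L\big).
\]

\paragraph{Initialization and indexing.}
The pseudocode in \cite{HLSZZ} allows any $\hT_1\in\K$. This changes only the
first loss, which is at most $(R_{\hT}R_x+R_y)^2$ and is absorbed in
\eqref{eq:new}. That pseudocode also ends the sum defining $\hT_{t+1}$ at $t-1$,
while the analysis there ends it at $t$, as we do. On the literal reading, round
$t\ge2$ uses our $\hT_{t-1}$, and
$\ell_t(\hT_{t-1})\le2\ell_t(\hT_t)+2X^2\norm{\hT_t-\hT_{t-1}}^2$. By
\eqref{eq:step}, Theorem~\ref{thm:ftrl} then holds with $6$ in place of $2$.

\paragraph{An initial state not charged to the noise.}
An arbitrary $h_0$ adds the polynomial $zCQ(z)Ah_0$ to the right side of
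\eqref{eq:residual}. This changes the residuals of $\hT^*$ only in the first $H$
rounds. In each of them $\ell_t(\hT^*)\le(XR_{\hT}+R_y)^2$ by \eqref{eq:two}. The
bound therefore grows by at most $2H(XR_{\hT}+R_y)^2$. With the parameters
\eqref{eq:params}, this is polynomial in the size of the system and independent
of $T$ and $h_0$.

\end{document}
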